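# Sample Size and the Number of Types in Logit Models with Generalized Social Interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Volpe (2026) identifies differences in social interaction effects among $K$ types of agents under a rank condition. This paper determines how strong that condition can be. I assume logistic errors, a scalar network effect with bounded range, and an interaction matrix with absolute row sums at most $r\le4$. If $r<4$, then at every parameter value, a valid confidence set of small diameter $\epsilon$ requires at least a constant times $e^{2\mu K}/\epsilon^2$ agents. The exponent $\mu>0$ is explicit, and I construct an example that attains the bound up to a power of $K$. The exponent vanishes at $r=4$, where the example needs only polynomially many agents. I also show that, with two symmetric types and weak or absent interactions, the split-sample IV estimator is asymptotically centered on strong own-type conformity.

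**Keywords:** social interactions, discrete choice, weak identification, sample size, lower bounds.

## 1. Introduction

Discrete choice models can escape the reflection problem of Manski (1993), because choice probabilities are nonlinear in the factors that a group shares (Brock and Durlauf, 2001, 2007). Volpe (2026) extends this argument to networks with $K$ types of agents, an unrestricted interaction matrix $\mathbf J$, and an unobserved network effect. There, differences between the rows of $\mathbf J$ are identified when the $K$ equilibrium choice probabilities have a nonsingular covariance matrix. The result places no limit on $K$. Yet if the equilibrium is unique, all $K$ probabilities are functions of one scalar, so the rank condition must come from the bending of a single curve.

In this paper, I determine how much information that curve can carry. With logistic errors, bounded network effects, and weak interactions, a sample of $T$ agents can support only about $\log T/(2\mu)$ types. I compute the constant $\mu$ and show that it is exact.

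Section 2 describes the model and the class of weak interactions, in which the absolute row sums of $\mathbf J$ are at most $r<4$. This is the usual contraction condition for uniqueness, and it covers the designs in Table 2 of Volpe (2026). I show that equilibrium behavior is then analytic in the network effect on a complex strip whose width depends only on $r$.

Section 3 contains the main results. First, the smallest eigenvalue of the covariance matrix is at most of order $Ke^{-2\mu K}$, for all private payoffs and all distributions of network effects with a given range. An example attains this bound up to a power of $K$. Second, the same exponent governs the number of agents needed for inference. The lower bound applies to every method, even if the network effects are observed. Third, the directions that cannot be learned matter economically. If $K/\log T\to\infty$, data generated with no interactions are indistinguishable from data generated with substantial own-type conformity.

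The closest work on peer effects concerns the linear-in-means model. Hayes and Levin (2024) show that identified effects can become inestimable as degrees grow, and Canen and Chadha (2026) study weak peers-of-peers instruments. The mechanism here is different, since it persists when expected choices are measured without error. The idea that analyticity forces geometric decay of singular values is known: see Fisher and Micchelli (1980), Beckermann and Townsend (2017), and, for parameter estimation, Quinn et al. (2018). I use those tools. My contributions are a strip that is common to all weakly interacting networks, an equilibrium model that attains the resulting rate, and the matching bounds on sample size.

Section 4 asks what the IV estimator of Volpe (2026) reports when the rank condition fails or nearly fails. For two symmetric types, it converges to a Cauchy law centered on strong conformity, while the usual first-stage $F$ statistics diverge. This result applies the theory of unidentified and weakly identified IV (Phillips, 1989; Staiger and Stock, 1997), and it echoes the warning about mechanical peer effects in Angrist (2014).

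## 2. Model with Weak Interaction Effects

### 2.1. Econometric Specification

There are $N$ independent networks, each with $I$ agents of each of $K\ge2$ types. The total sample size is $T=NIK$. In network $n$, agents choose independently given the equilibrium $m_n\in(0,1)^K$, and an agent of type $k$ takes action one with probability $m_n^k$. The equilibrium solves
$$
m_n=\Lambda(h+\alpha_n\mathbf 1+\mathbf Jm_n),\qquad \Lambda(u)=\frac1{1+e^{-u}},\tag{1}
$$
where $\Lambda$ acts coordinatewise, $h\in\mathbb R^K$ collects private payoffs, and $\alpha_n$ is the network effect. This is the logit specification used in the simulations and applications of Volpe (2026).

For matrices, $\|\cdot\|_\infty$ is the largest absolute row sum and $\|\cdot\|_2$ is the spectral norm. Fix $L>0$ and $r\in(0,4]$.

**Assumption A.** (i) The $\alpha_n$ are i.i.d. from a distribution $G$ on $\mathcal A=[-L/2,L/2]$; (ii) $\|\mathbf J\|_\infty\le r$.

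Let $\Theta_K(r)$ be the set of structures $\theta=(h,\mathbf J,G)$ satisfying Assumption A. Payoffs are unrestricted, and interaction effects may be asymmetric and of either sign. Part (i) holds for some $L$ whenever choice probabilities are bounded away from zero and one.

Since $|\Lambda(u)-\Lambda(u')|<|u-u'|/4$ for $u\ne u'$, each structure in $\Theta_K(4)$ has a unique equilibrium $m_n=m(\alpha_n)$. Four is the largest bound that guarantees uniqueness for all $h$.

The target parameter $\Delta$ is the matrix with entries $J_{k\ell}-J_{1\ell}$, for $k\ge2$. The rank condition, Assumption B.2 of Volpe (2026), requires $\operatorname{Var}(m_n)$ to be nonsingular.

### 2.2. Smoothness of Equilibrium Behavior

Define
$$
s=\arccos(r/2-1),\qquad w=w(r)=s-\sin s.\tag{2}
$$
As $r$ rises from zero to four, $w$ falls from $\pi$ to zero.

**Lemma 1.** *Suppose $\theta\in\Theta_K(r)$ with $r<4$. Each $m^k(\alpha)$ extends analytically to the strip $|\operatorname{Im}\alpha|<w$, where $|m^k(\alpha)-1/2|\le r^{-1/2}$.*

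Neither the strip nor the bound depends on $K$. Adding types, or linking them in more complicated ways, therefore does not make equilibrium behavior any less smooth.

To translate smoothness into collinearity, let $\operatorname{agm}$ denote the arithmetic-geometric mean, and set
$$
\mu(w)=\frac{\pi^2}{2\,\mathcal G\big(e^{-\pi L/(2w)}\big)},\qquad 
\mathcal G(\zeta)=\frac\pi2\cdot\frac{\operatorname{agm}(1,\sqrt{1-\zeta^2})}{\operatorname{agm}(1,\zeta)},\tag{3}
$$
with $\mu(0)=0$. Here $\mathcal G$ is the Grötzsch ring function. The ratio $\mathcal G(\zeta)/\log(1/\zeta)$ increases on $(0,1)$ from the limit one (Anderson et al., 1997, Ch. 5). Equivalently,
$$
\mu(w)/w\ \text{ is decreasing in } w,\qquad \lim_{w\downarrow0}\mu(w)/w=\pi/L.\tag{4}
$$
Without an argument, $\mu$ means $\mu(w(r))$.

**Lemma 2 (Zolotarev).** *For any $w>0$ and real $a_1,\dots,a_j$, let $B(\alpha)=\prod_{i=1}^j\tanh\frac{\pi(\alpha-a_i)}{4w}$. Then $\max_{\mathcal A}|B|\ge e^{-j\mu(w)}$. For suitable distinct $a_1,\dots,a_j\in\mathcal A$, also $\max_{\mathcal A}|B|\le2e^{-j\mu(w)}$.*

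This is the classical solution of Zolotarev's third problem, written in the variable $z=e^{\pi\alpha/(2w)}$, in which each factor is $(z-z_i)/(z+z_i)$. See Akhiezer (1990, §§50–51) for the extremal function and Beckermann and Townsend (2017, equation (3.1) and Corollary 3.2) for the bounds.

The next lemma drives the negative results of Section 3, so I prove it here.

**Lemma 3.** *Suppose $\theta\in\Theta_K(r)$ with $r<4$, and let $1\le j\le K$. There are a point $a_1\in\mathcal A$ and a subspace $V_j\subseteq\mathbb R^K$ of dimension at least $K-j+1$ such that*
$$
|v'(m(\alpha)-m(a_1))|\le4r^{-1/2}\|v\|_1e^{-\mu j}\qquad\text{for all }v\in V_j,\ \alpha\in\mathcal A.
$$

*Proof.* Take the points in the second part of Lemma 2. Let $V_j$ consist of the vectors $v$ with $v'm(a_1)=\dots=v'm(a_j)$. For such $v$, the function $f(\alpha)=v'(m(\alpha)-m(a_1))$ vanishes at every $a_i$. By Lemma 1, it is analytic and bounded by $2r^{-1/2}\|v\|_1$ on the strip. Each factor of $B$ maps the strip conformally onto the unit disk. Applying the Schwarz lemma $j$ times gives $|f|\le2r^{-1/2}\|v\|_1|B|$. ∎

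## 3. Limits to Inference on Interaction Effects

Throughout, $c$ and $C$ are positive constants that depend only on $L$ and may change between occurrences.

### 3.1. Strength of the Rank Condition

Let $\lambda_1\ge\dots\ge\lambda_K$ be the eigenvalues of $\operatorname{Var}(m_n)$.

**Theorem 1.**

*(i) If $r<4$, every structure in $\Theta_K(r)$ satisfies $\lambda_j\le(16K/r)\,e^{-2\mu j}$ for $j=1,\dots,K$.*

*(ii) For every $r\in(0,4]$ and $K\ge2$, some structure in $\Theta_K(r)$ satisfies $\lambda_K\ge cK^{-11}e^{-2\mu K}$. It has $\mathbf J=r\mathbf I_K$, a distribution $G$ that is uniform on $K+1$ points, and choice probabilities in $[cK^{-2},1-cK^{-2}]$.*

Part (i) says that the rank condition can hold only by an exponentially small margin. Part (ii) says that the exponent is attained when each type conforms only to itself and private payoffs are suitably staggered.

Part (ii) requires more than approximation theory, since equilibrium responses are a very small subset of the analytic functions. When $\mathbf J=r\mathbf I_K$, they are the translates of one function $\varphi$, defined by
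$$
\Lambda^{-1}(\varphi(x))-r\big(\varphi(x)-\tfrac12\big)=x.\tag{5}
$$
For $r\le4$, $\varphi$ is the distribution function of a symmetric, absolutely continuous law. The key step is to show that this law retains nearly as much of every frequency as Lemma 1 permits.

**Lemma 4.** *For $r\in(0,4]$, the characteristic function of $\varphi$ satisfies*
$$
\chi_r(\xi)\ge\frac{e^{-4}}{1+\xi^2}\,e^{-w(r)|\xi|}\qquad\text{for all }\xi\in\mathbb R.
$$

In statistical physics, (5) is the mean-field Ising equation, and $\pm iw$ are its familiar Yang–Lee edge singularities (see Fisher, 1978). Lemma 1 shows that no network with the same row sum bound has a singularity closer to the real line.

### 3.2. Required Sample Size

Call a confidence set for $\Delta$ *valid* if it covers $\Delta$ with probability at least $0.95$ at every structure in $\Theta_K(4)$. Call it *$\epsilon$-informative at $\theta$* if its diameter in $\|\cdot\|_\infty$ is below $\epsilon$ with probability at least $0.9$ under $\theta$.

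Let $T^*(K,r,\epsilon)$ be the smallest $T=NIK$ for which some valid set is $\epsilon$-informative at some $\theta\in\Theta_K(r)$. This is a best-case criterion, so a lower bound on $T^*$ applies at every parameter value.

**Theorem 2.** *If $0<r<4$ and $0<\epsilon\le\min\{1,(4-r)/2\}$, then*
$$
\frac{r(4-r)^2}{100}\cdot\frac{e^{2\mu K}}{\epsilon^2}\ \le\ T^*(K,r,\epsilon)\ \le\ CK^{19}\,\frac{e^{2\mu K}}{\epsilon^2}.\tag{6}
$$
*The lower bound holds even if every $\alpha_n$ is observed. The upper bound uses only choice data and holds for all $r\in(0,4]$ and $\epsilon\in(0,1]$.*

For fixed $r<4$ and $\epsilon$, Theorem 2 gives $K^{-1}\log T^*\to2\mu$. Table 1 reports the implied growth factor per type.

**Table 1. Asymptotic growth factor $e^{2\mu}$ of the required sample size**

| Row sum bound $r$ | 1 | 2 | 2.5 | 3 | 4 |
|---|---|---|---|---|---|
| $L=2$ | 12.2 | 4.19 | 2.59 | 1.69 | 1 |
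| $L=4$ | 4.56 | 2.22 | 1.67 | 1.31 | 1 |

*Notes.* Entries are computed from (2) and (3). Specification B of Volpe (2026) has $r=2.5$ and $L=4$.

The exponential barrier ends exactly at the uniqueness threshold. At $r=4$, we have $\mu=0$, and polynomially many agents suffice in the best case. As $r\uparrow4$, equations (2) and (4) give $\mu\sim\pi(4-r)^{3/2}/(6L)$. Hence, for any sequence $r_K\in[1,4]$, the quantity $T^*(K,r_K,1/K)$ is bounded by a power of $K$ if and only if
$$
4-r_K=O\big((\log K/K)^{2/3}\big).
$$
In economic terms, a polynomial sample can suffice only if the bound $1/(1-r/4)$ on the social multiplier grows at least as fast as $(K/\log K)^{2/3}$.

The design behind the upper bound uses about $K\log K$ large networks. It establishes that the exponent is sharp, and I have not tried to optimize the power of $K$.

### 3.3. Interactions That the Data Cannot Detect

A researcher may care only about a summary of $\mathbf J$. Volpe (2026) measures polarization between two types by $\delta_{k\ell}=J_{kk}+J_{\ell\ell}-J_{k\ell}-J_{\ell k}$. Let $\bar\delta$ be its average over all pairs of distinct types.

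**Theorem 3.** *Suppose $(h,\mathbf J,G)\in\Theta_K(r)$ with $r<4$, and let $1\le j\le K$. There is an orthogonal projection $\mathbf P$ of rank $K-j$, with $\mathbf P\mathbf 1=0$, that has the following property.*

*For any matrix $\mathbf E$ with $\gamma:=4-\|\mathbf J\|_2-\|\mathbf E\|_2>0$, there is an $\tilde h$ such that:*

*(i) the structure $(\tilde h,\mathbf J+\mathbf{EP},G)$ has a unique, locally stable equilibrium for each $\alpha$;*

*(ii) the distributions of the data under the two structures, including the $\alpha_n$, differ in total variation by at most*
$$
\frac{4\|\mathbf E\|_2}{\gamma}\sqrt{\frac Tr}\;e^{-\mu j}.
$$

*If $\mathbf E=t\mathbf I_K$, average polarization changes by $2t(K-j)/(K-1)$.*

For fixed $r$ and $\gamma$, any such pattern $\mathbf E$ can therefore be added almost undetectably, after a correction of rank $O(\log T)$. The new matrix is a weak interaction matrix in the spectral norm, although its row sums may exceed four.

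*Example (No Interactions).* Let $\mathbf J=0$, with any $h$ and any $G$ on $\mathcal A$, and suppose $K/\log T\to\infty$. Take $r=1$ and $j=\lceil\mu^{-1}\log T\rceil$. For any $\delta\in(-8,8)$, set $t=\delta(K-1)/(2(K-j))$. For large $K$, Theorem 3 gives a structure with $\bar\delta=\delta$, and the total variation distance tends to zero. No test of the hypothesis of no interactions has asymptotic power above its size against these structures.

### 3.4. Covariates and Other Error Distributions

The individual covariates in Section 3.2 of Volpe (2026) do not remove the barrier. Their distribution given type is common to all networks, so $\Lambda$ in (1) is replaced by an average of its real translates. Averaging preserves the Lipschitz constant and the inequalities (7) in the Appendix. The likelihood comparisons hold conditional on the covariates. Thus Theorem 1(i), the lower bound in Theorem 2, and Theorem 3 are unchanged.

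Exponential collinearity also arises with normal errors. The normal distribution function satisfies $|\Phi(x+iy)-\Phi(x)|\le\Psi(|y|)$, where $\Psi(s)=(2\pi)^{-1/2}\int_0^se^{t^2/2}dt$. If $r<\sqrt{2\pi}$, then $w=s-r\Psi(s)$ is positive for small $s$. The proofs of Lemmas 1 and 3 and Theorem 1(i) go through with this $w$ and a different leading constant. I prove sharpness only for the logit model.

## 4. Behavior of the IV Estimator with Two Similar Types

The preceding bounds are most informative for large $K$. Near-collinearity can also occur with $K=2$, when the types resemble each other. I now show that it need not be evident in standard regression output.

Split the agents of each type and network into subsamples $a$ and $b$. Their sizes are positive, fixed, and the same for both types. Let $\bar\omega^k_{n,a}$ and $\bar\omega^k_{n,b}$ be the average choices. The estimator implemented in Volpe (2026), with $P=1$ in that paper's notation, regresses
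$$
D_n=q(\bar\omega^1_{n,a})-q(\bar\omega^2_{n,a})
$$
on $(1,\bar\omega^1_{n,a},\bar\omega^2_{n,a})$, with instruments $(1,\bar\omega^1_{n,b},\bar\omega^2_{n,b})$. Here $q$ is $\Lambda^{-1}$, modified near zero and one so that it is finite. Since $\Lambda^{-1}$ has slope at least four, I assume that all secant slopes of $q$ lie in some interval $[4,\bar q]$.

**Theorem 4.** *Suppose $K=2$, Assumption A holds with $r<4$, and $G$ is nondegenerate. Let $h_1=h_2$, $J_{11}=J_{22}$, and $J_{12}=J_{21}$. As $N\to\infty$,*
$$
\big(\widehat{h_1-h_2},\ \widehat{J_{11}-J_{21}},\ \widehat{J_{22}-J_{12}}\big)\ \xrightarrow{d}\ (0,\ \kappa+\sigma W,\ \kappa+\sigma W),
$$
*where $W$ is standard Cauchy, $\kappa\in[4,\bar q]$, and $0\le\sigma\le(\bar q-4)/2$. The conventional first-stage $F$ statistic of each regressor diverges.*

*The same conclusions hold if $\mathbf J=0$, $h_2$ is fixed, $h_1=h_2+1/N$, and $G$ has at least three support points. In that case, the rank condition holds for every $N$.*

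The center $\kappa$ is an average slope of $q$. It reflects the fact that the outcome and the regressors are built from the same subsample. It is at least four even when agents ignore one another or prefer to differ from their own type.

The Project STAR estimates in Table 3 of Volpe (2026) have the same qualitative features. The payoff difference is near zero, the two conformity estimates nearly coincide, and they lie between about 4.1 and 5.3. The reported $F$ statistics range from about 13 to 30. I have not reanalyzed those data, and Theorem 4 does not show that the findings are spurious. It shows that these features can also arise without social interactions. Conditional first-stage statistics (Sanderson and Windmeijer, 2016) are designed for this situation, in which each regressor is well predicted but their difference is not.

## 5. Conclusion

Nonlinearity can identify differences in interaction effects among any number of types. With logistic errors, a bounded scalar network effect, and weak interactions, however, the sample needed to learn them grows exponentially in the number of types. I derived the exact exponent and showed that it vanishes at the uniqueness threshold. Since the lower bound applies even when network effects are observed, better ways of controlling for them cannot remove it. Applications with many types need another source of variation, such as payoffs that shift separately by type across networks, or interactions near or beyond the threshold.

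## Appendix

**Proof of Lemma 1.** For $u=x+iy$ with $|y|<\pi$,
$$
\Lambda(u)-\tfrac12=\frac{\sinh x+i\sin y}{2(\cosh x+\cos y)}.
$$
Since $r=2+2\cos s$, it follows that for $|y|\le s$,
$$
|\operatorname{Im}\Lambda(u)|\le\tfrac12\tan\tfrac s2=\frac{\sin s}r,\qquad
\big|\Lambda(u)-\tfrac12\big|^2=\frac{\cosh x-\cos y}{4(\cosh x+\cos y)}\le\frac1{2(1+\cos y)}\le\frac1r.\tag{7}
$$
Set $u^{(0)}=0$ and $u^{(t+1)}(\alpha)=h+\alpha\mathbf 1+\mathbf J\Lambda(u^{(t)}(\alpha))$. If $|\operatorname{Im}\alpha|<w$ and $|\operatorname{Im}u_k^{(t)}|\le s$ for all $k$, then (7) gives $|\operatorname{Im}u^{(t+1)}_k|<w+\sin s=s$.

By induction, every $\Lambda(u_k^{(t)}(\alpha))$ is analytic on the strip and lies within $r^{-1/2}$ of $1/2$. For real $\alpha$, these functions converge to $m^k(\alpha)$ by contraction. Vitali's theorem gives locally uniform convergence on the whole strip. ∎

**Proof of Lemma 4.** The function $\chi_r$ is real and even, and $\chi_r(0)=1$, so fix $\xi>0$. By (5),
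$$
\chi_r(\xi)=\int_0^1 e_r(t)\,dt,\qquad e_r(t)=\exp\big\{i\xi[\Lambda^{-1}(t)-r(t-\tfrac12)]\big\}.
$$
The derivative of $t(1-t)e_r(t)$ integrates to zero. Therefore,
$$
\int_0^1\Big[-2(t-\tfrac12)+i\xi\big(1-\tfrac r4+r(t-\tfrac12)^2\big)\Big]e_r(t)\,dt=0.
$$
Multiplying by $i\xi$ gives $r\,\partial_r^2\chi_r+2\,\partial_r\chi_r=\xi^2(1-r/4)\chi_r$. Thus $y(r)=r\chi_r(\xi)$ solves the Coulomb wave equation
$$
y''=\xi^2p^2y,\qquad p(r)=\sqrt{1/r-1/4}.
$$
The initial conditions are $y(0)=0$ and $y'(0)=\chi_0(\xi)=\pi\xi/\sinh(\pi\xi)\ge e^{-\pi\xi}$. Since $y$ is convex while it is positive, $y(r)\ge re^{-\pi\xi}$ on $(0,4]$.

Let $z=y'-\xi py$. Then $z(0+)=y'(0)>0$ and $z'+\xi pz=-\xi p'y\ge0$ on $(0,4)$. Because $p$ is integrable, $z$ stays positive. Hence $(\log y)'\ge\xi p$.

Differentiating (2) gives $w'=-p$, so $\int_0^rp=\pi-w(r)$. Put $r_0=r/(1+\xi^2)$, and note that $\xi\int_0^{r_0}p\le2\xi\sqrt{r_0}\le4$. It follows that
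$$
r\chi_r(\xi)\ge y(r_0)\exp\Big(\xi\int_{r_0}^rp\Big)\ge r_0\,e^{-\pi\xi}\,e^{\xi(\pi-w)-4}.
$$
Dividing by $r$ proves the claim. ∎

**Proof of Theorem 1.** For $v\in V_j$, Lemma 3 gives $\operatorname{Var}(v'm_n)\le(16K/r)e^{-2\mu j}\|v\|_2^2$. Part (i) follows from the Courant–Fischer theorem.

For part (ii), set $\mathbf J=r\mathbf I_K$ and $h_k=\eta_k-r/2$, so that $m^k(\alpha)=\varphi(\alpha+\eta_k)$. I choose the support of $G$ first and the $\eta_k$ last. Write $\hat f(\xi)=\int f(x)e^{-i\xi x}dx$.

*Step 1: Support points.* Let $w_1=w+1/K$. By (4), $\mu(w_1)\le\mu+\pi/(LK)$. Choose $a_0,\dots,a_K\in\mathcal A$ to maximize
$$
\prod_{i<j}\Big|\tanh\frac{\pi(a_i-a_j)}{4w_1}\Big|,
$$
and let $G$ be uniform on these distinct points. Define $B_j(\alpha)=\prod_{i\ne j}\tanh\frac{\pi(\alpha-a_i)}{4w_1}$. By maximality and Lemma 2,
$$
|B_j(a_j)|=\max_{\mathcal A}|B_j|\ge e^{-K\mu(w_1)}\ge ce^{-\mu K}.
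$$
The function $\ell_j(\alpha)=e^{-(\alpha-a_j)^2}B_j(\alpha)/B_j(a_j)$ equals one at $a_j$ and zero at the other support points. It is analytic for $|\operatorname{Im}\alpha|<2w_1$. For $|\operatorname{Im}\alpha|\le w_1$, its modulus is at most $Ce^{\mu K}e^{-(\operatorname{Re}\alpha-a_j)^2}$. Shifting the Fourier integral to the lines $\operatorname{Im}\alpha=\pm w_1$ and applying Plancherel's theorem gives
$$
\int e^{2w_1|\xi|}\,|\hat\ell_j(\xi)|^2\,d\xi\le Ce^{2\mu K}.\tag{8}
$$

*Step 2: Every contrast of support points is detected by some payoff.* Take $\nu\in\mathbb R^{K+1}$ with $\sum_l\nu_l=0$ and $\|\nu\|_1=1$. Define
$$
g(\eta)=\sum_{l=0}^K\nu_l\,\varphi(a_l+\eta).
$$
By (5), $|\Lambda^{-1}(\varphi(x))-x|\le2$. Together with $\sum_l\nu_l=0$, this gives $|g(\eta)|\le Ce^{-|\eta|}$.

Transforming $g'$ yields $i\xi\hat g(\xi)=\chi_r(\xi)\sum_l\nu_le^{i\xi a_l}$. By Fourier inversion,
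$$
\nu_j=\sum_l\nu_l\,\ell_j(a_l)=\frac1{2\pi}\int\hat\ell_j(\xi)\,\frac{i\xi\,\hat g(\xi)}{\chi_r(\xi)}\,d\xi.
$$
Lemma 4 implies $|\xi|/\chi_r(\xi)\le CK^3e^{w_1|\xi|}$. By (8) and the Cauchy–Schwarz inequality, $|\nu_j|\le CK^3e^{\mu K}\|g\|_{L^2}$. Summing over $j$ gives $\|g\|_{L^2}\ge cK^{-4}e^{-\mu K}$.

By (4), $\mu\le\pi^2/L$. So, for a large constant $C_1$, the region $|\eta|>C_1K$ carries at most half of $\int g^2$. Consequently,
$$
\sup_{\eta\in\mathbb R}|g(\eta)|\ge b_K:=cK^{-9/2}e^{-\mu K}.\tag{9}
$$

*Step 3: Moderate payoffs suffice.* Equation (5) states that $\psi(\varphi(x))=e^x$, where $\psi(m)=me^{-r(m-1/2)}/(1-m)$. On the complex circle $|m|=1/2$, we have $|\psi|\ge1/3$, and $\psi$ has one zero inside. By Rouché's theorem, $\psi$ has an analytic inverse from $|z|<1/3$ into $|m|<1/2$. For $e^x<1/3$, this inverse maps $e^x$ to $\varphi(x)$.

Let $t_0=e^{-L/2}/8$. Then $t\mapsto g(\log t)$ extends analytically to $|t|\le2t_0$, is bounded there by $1/2$, and vanishes at zero. Its Taylor polynomial $Q$ of degree $d$ has error at most $2^{-d-1}$ on $[0,t_0]$.

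Markov's inequality for polynomials gives $|Q'|\le(2d^2/t_0)\max_{[0,t_0]}|Q|$ on this interval. Since $Q(0)=0$, the maximum of $|Q|$ is attained at some $t\ge t_0/(2d^2)$. The same argument applies to large positive $\eta$, because $g(\eta)=-\sum_l\nu_l\varphi(-a_l-\eta)$. With $R=\log(2d^2/t_0)$, I obtain
$$
\sup_{\mathbb R}|g|\le\max_{[-R,R]}|g|+2^{-d}.
$$
Choose $d=\lceil C_2K\rceil$, with the constant $C_2$ large enough that $2^{-d}\le b_K/2$. Then $R\le2\log K+C$, and (9) gives
$$
\max_{[-R,R]}|g|\ge b_K/2.\tag{10}
$$

*Step 4: Choice of payoffs.* By (10), the functions $g$ associated with vectors $\nu\perp\mathbf 1$ form a $K$-dimensional space on $[-R,R]$. Take a basis $g_1,\dots,g_K$, and choose $\eta_1,\dots,\eta_K\in[-R,R]$ to maximize $|\det[g_l(\eta_k)]|$. The maximum is positive. By Cramer's rule, every function in the space satisfies $g(\eta)=\sum_kc_k(\eta)g(\eta_k)$ with $|c_k(\eta)|\le1$ on $[-R,R]$.

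Let $\mathbf M$ be the $K\times(K+1)$ matrix with entries $\varphi(a_l+\eta_k)$. By (10), $\|\mathbf M\nu\|_1\ge(b_K/2)\|\nu\|_1$ for all $\nu\perp\mathbf 1$. If the columns of $\mathbf U$ are an orthonormal basis of $\mathbf 1^\perp$, the square matrix $\mathbf{MU}$ therefore has smallest singular value at least $b_K/(2\sqrt K)$. Since $\operatorname{Var}(m_n)=\mathbf{MUU'M'}/(K+1)$,
$$
\lambda_K\ge\frac{b_K^2}{4K(K+1)}\ge cK^{-11}e^{-2\mu K}.
$$
Finally, $|\Lambda^{-1}(m_n^k)|\le R+L/2+2$, which gives the stated range of choice probabilities. ∎

**Proof of Theorem 2.** *A comparison inequality.* Consider two structures with the same $G$. Let $u=\Lambda^{-1}(m(\alpha))$ and $\tilde u=\Lambda^{-1}(\tilde m(\alpha))$ be their equilibrium indices, and set $f(\alpha)=\tilde h-h+(\tilde{\mathbf J}-\mathbf J)m(\alpha)$. By (1),
$$
\tilde u-u=f(\alpha)+\tilde{\mathbf J}\big(\Lambda(\tilde u)-\Lambda(u)\big).
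$$
In either the maximum norm or the Euclidean norm, if $\|\tilde{\mathbf J}\|<4$, then
$$
\|\tilde u-u\|\le\frac{4\|f(\alpha)\|}{4-\|\tilde{\mathbf J}\|}.\tag{11}
$$
Because $\Lambda'\le1/4$, the Kullback–Leibler divergence for one type-$k$ choice, given $\alpha$, is at most $(\tilde u_k-u_k)^2/8$. Given the network effects, these divergences add across agents.

*Lower bound.* Fix any $\theta\in\Theta_K(r)$. Apply Lemma 3 with $j=K$, and choose $v\in V_K$ with $\|v\|_1=\epsilon$. Obtain $\tilde\theta$ by adding $v'$ to the second row of $\mathbf J$ and subtracting $v'm(a_1)$ from $h_2$. Then
$$
\|\tilde\Delta-\Delta\|_\infty=\epsilon,\qquad 4-\|\tilde{\mathbf J}\|_\infty\ge\frac{4-r}2,\qquad \|f(\alpha)\|_\infty\le4r^{-1/2}\epsilon\,e^{-\mu K}.
$$
By (11), the divergence between the joint laws of all choices and network effects satisfies
$$
\mathrm{KL}\le\frac{128\,T\epsilon^2e^{-2\mu K}}{r(4-r)^2}.
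$$
Suppose a valid set is $\epsilon$-informative at $\theta$. It excludes $\tilde\Delta$ with probability at least $0.85$ under $\theta$, and with probability at most $0.05$ under $\tilde\theta$. The total variation distance is thus at least $0.8$. Pinsker's inequality gives $\mathrm{KL}\ge1.28$, which proves the lower bound.

*Upper bound.* Let $\tau=\sqrt{\log(40NK)/(2I)}$. Include $\tilde\Delta$ in the confidence set if there are intercepts $\tilde d_k$ and vectors $\tilde m_n\in(0,1)^K$, coordinatewise within $\tau$ of the observed average choices, such that
$$
\Lambda^{-1}(\tilde m_n^k)-\Lambda^{-1}(\tilde m_n^1)=\tilde d_k+\tilde\Delta_{k\cdot}\,\tilde m_n\qquad\text{for all }n\text{ and }k\ge2.\tag{12}
$$
The true values satisfy (12). By Hoeffding's inequality, all $NK$ averages are within $\tau$ of their equilibrium probabilities with probability at least $0.95$. The set is therefore valid.

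Now take the structure in Theorem 1(ii), with $N=\lceil(K+1)\log(20(K+1))\rceil$. With probability at least $0.9$, all the averages are within $\tau$ and every support point of $G$ appears in the sample. On this event, $\|\tilde m_n-m_n\|_\infty\le2\tau$ for every feasible $\tilde m_n$. If $\tau$ is below a small multiple of $K^{-2}$, then $\Lambda^{-1}$ has slope at most $CK^2$ between $m_n^k$ and $\tilde m_n^k$.

Let $v'=\tilde\Delta_{k\cdot}-\Delta_{k\cdot}$, and let $v_0$ be the corresponding difference in intercepts. Subtracting the true equation from (12), and using $\|\Delta\|_\infty\le8$, gives
$$
|v_0+v'm(a_l)|\le CK^2\tau(1+\|v\|_1),\qquad l=0,\dots,K.
$$
The standard deviation of $v'm_n$ obeys the same bound. By Theorem 1(ii),
$$
\|v\|_1\le\sqrt{K\operatorname{Var}(v'm_n)/\lambda_K}\le CK^8e^{\mu K}\tau(1+\|v\|_1).
$$
Take $I=\lceil C_3K^{16}(\log K)\,e^{2\mu K}/\epsilon^2\rceil$ for a large constant $C_3$. Then $\tau$ meets the earlier requirement, and $CK^8e^{\mu K}\tau\le\epsilon/4$. Hence $\|v\|_1\le\epsilon/3$ for every row, and the set has diameter below $\epsilon$. Finally, $NIK\le CK^{19}e^{2\mu K}/\epsilon^2$. ∎

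**Proof of Theorem 3.** The space $V_j\cap\mathbf 1^\perp$ has dimension at least $K-j$. Let $\mathbf P$ project onto a subspace of it with exactly that dimension. Applying Lemma 3 to each unit vector in the range of $\mathbf P$ gives
$$
\|\mathbf P(m(\alpha)-m(a_1))\|_2\le4\sqrt{K/r}\;e^{-\mu j}.
$$
Set $\tilde{\mathbf J}=\mathbf J+\mathbf{EP}$ and $\tilde h=h-\mathbf{EP}m(a_1)$. Since $\|\tilde{\mathbf J}\|_2\le4-\gamma$, the best response map is a Euclidean contraction. This proves (i).

Here $f(\alpha)=\mathbf{EP}(m(\alpha)-m(a_1))$, so (11) yields
$$
\mathrm{KL}\le\frac{NI}8\sup_{\alpha\in\mathcal A}\|\tilde u-u\|_2^2\le\frac{32\,T\,\|\mathbf E\|_2^2\,e^{-2\mu j}}{r\gamma^2}.
$$
Pinsker's inequality gives (ii). The last claim follows from $\bar\delta=2(\operatorname{tr}\mathbf J-\mathbf 1'\mathbf J\mathbf 1/K)/(K-1)$, together with $\operatorname{tr}\mathbf P=K-j$ and $\mathbf P\mathbf 1=0$. ∎

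**Proof of Theorem 4.** By symmetry and uniqueness, $m_n^1=m_n^2=:p_n$. Since $p_n$ determines $\alpha_n$ through (1), $\operatorname{Var}(p_n)>0$. Drop the index $n$, and let $X_\pm=\bar\omega^1_a\pm\bar\omega^2_a$ and $Z_\pm=\bar\omega^1_b\pm\bar\omega^2_b$. Let $(b_0,b_+,b_-)$ be the IV coefficients on $(1,X_+,X_-)$. The three estimates in the theorem are $b_0$, $b_-+b_+$, and $b_--b_+$.

Exchanging the types preserves the law of the data. It fixes $(1,X_+,Z_+)$ and reverses the sign of $(D,X_-,Z_-)$. Every product of one variable from each list therefore has mean zero. Given $p_n$, the variable $Z_-$ has mean zero and is independent of subsample $a$, so also $\mathrm E(Z_-X_-)=\mathrm E(Z_-D)=0$.

The matrix $\mathrm E[(1,Z_+)'(1,X_+)]$ has determinant $4\operatorname{Var}(p_n)>0$. The sample moment equations for the instruments $1$ and $Z_+$ thus give
$$
(b_0,b_+)=O_p(N^{-1/2})+b_-\,O_p(N^{-1/2}).\tag{13}
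$$
Substituting into the equation for $Z_-$ yields
$$
b_-=\frac{N^{-1/2}\sum_nZ_-D+o_p(1)}{N^{-1/2}\sum_nZ_-X_-+o_p(1)}.
$$
Define
$$
V=\mathrm E(Z_-^2X_-^2)>0,\qquad \kappa=\frac{\mathrm E(Z_-^2X_-D)}V,\qquad \sigma^2=\frac{\mathrm E[Z_-^2(D-\kappa X_-)^2]}V.
$$
The normalized sums of $Z_-X_-$ and $Z_-(D-\kappa X_-)$ converge jointly to independent centered normals with variances $V$ and $\sigma^2V$. Hence $b_-\xrightarrow{d}\kappa+\sigma W$, and $(b_0,b_+)\xrightarrow{p}0$ by (13).

Note that $D=0$ whenever $X_-=0$. So $\kappa$ and $\sigma^2$ are the mean and variance of the secant slope $D/X_-\in[4,\bar q]$ under weights proportional to $Z_-^2X_-^2$. This gives the stated bounds. Also, $\operatorname{Cov}(\bar\omega_a^k,\bar\omega_b^k)=\operatorname{Var}(p_n)>0$, so each first stage has a positive population $R^2$, and its $F$ statistic diverges.

For the last claim, raising $h_1$ by $1/N$ when $\mathbf J=0$ produces a divergence of at most $I/(8N)\to0$. The limits are therefore unchanged. In the perturbed model, $m_n^1$ is a fractional linear function of $m_n^2$ that is not affine. No three points on its graph are collinear, so $\operatorname{Var}(m_n)$ is nonsingular. ∎
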